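\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\cB{\mathcal{B}}
\def\PPT{\mathrm{PPT}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Worst-case convergence of moment-based PPT criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

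\begin{abstract}
The $p_{2m+1}$-PPT criterion tests a state on $\C^d\otimes\C^d$ through the first $2m+1$ moments of its partial transpose. These criteria are known to reach the positive partial transpose (PPT) criterion at level $m=d^2-1$. We show that their worst-case convergence takes place at levels of order $d^{2/3}$. For $1\ll m\ll d^2$, we find the exact asymptotics of the largest negativity that level $m$ can miss, as an explicit function of $m^3/d^2$. For $m\ll d^{2/3}$, no other use of the same moments does substantially better: some states with about $\log(d/m^{3/2})$ distillable ebits, the most that level $m$ allows, share these moments with a separable state. We also answer a question of Lancien and McShane on the size of the set of states passing level $m$. Its volume radius and mean width are asymptotically those of all states if $m\ll d^{2/3}$, and those of PPT states if $m\gg d^{2/3}$. The proofs rely on weighted Chebyshev polynomials, polynomial interpolation and Gaussian concentration.
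\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}

A bipartite state $\rho$ whose partial transpose $\rho^\Gamma$ has a negative eigenvalue is entangled. Since the spectrum of $\rho^\Gamma$ is costly to measure, one often works with the moments $p_k=\Tr((\rho^\Gamma)^k)$ instead \cite{Elben}. If $\rho^\Gamma\geq0$, then the Hankel matrix $(p_{i+j+1})_{0\leq i,j\leq m}$ is positive semi-definite (PSD). This condition is the $p_{2m+1}$-PPT criterion \cite{YIG,Neven}, or level $m$ of the hierarchy of moment-based PPT criteria.

Lancien and McShane \cite{LM} analyzed this hierarchy on random states on $\C^d\otimes\C^d$ induced by an environment of dimension $\lambda d^2$. They proved that level $m$ has a threshold at $\lambda=4\cos^2(\pi/(m+2))$, to be compared with $\lambda=4$ for the PPT criterion \cite{Aubrun}. On such states, a few moments are thus almost as good as the whole spectrum. For arbitrary states, their guarantee is that level $d^2-1$ coincides with the PPT criterion. They asked for the volume radius and the mean width of the set of states passing level $m$, and whether a low level has any consequence for distillability.

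In this paper we determine how far their positive conclusion extends beyond the random model. The relevant level turns out to be $d^{2/3}$. We state the outcome informally here. The precise statements are Theorems \ref{th:upper}, \ref{th:lower}, \ref{th:distill} and \ref{th:size}. For $\kappa>0$, set
\begin{equation}\label{eq:Psi}
\Psi(\kappa):=\max_{v>0}\left(\kappa\,\frac{\cosh v}{v}+\sinh v\right)^{-2}.
\end{equation}

\begin{theorem}[Main result, informal version]
Consider states on $\C^d\otimes\C^d$.
\begin{itemize}
\item[(1)] If $1\ll m\ll d^2$, the largest negativity of a state passing level $m$ is asymptotic to $\Psi(\sqrt{2m^3}/d)$. It is thus asymptotic to
\[ \frac{d}{4\sqrt2\,m^{3/2}}\quad\text{if } 1\ll m\ll d^{2/3},\qquad\qquad 0.2196\ldots\times\frac{d^2}{m^3}\quad\text{if } d^{2/3}\ll m\ll d^2. \]
\item[(2)] If $m\ll d^{2/3}$, the largest distillable entanglement of a state passing level $m$ is asymptotic to $\log(d/m^{3/2})$. This is achieved by a state which has the same moments $p_1,\ldots,p_{2m+1}$ as a separable state.
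\item[(3)] The states passing level $m$ have asymptotically the same volume radius and mean width as all states if $m\ll d^{2/3}$, and as PPT states if $m\gg d^{2/3}$.
\end{itemize}
\end{theorem}

In particular, any fixed level misses states with $\log d-O(\log\log d)$ distillable ebits, out of a maximum of $\log d$. The construction behind (2) also limits the stability of the thresholds of \cite{LM}. Mixing the random state with a suitable classical state, of weight only $O(m^{3/2}/d)$, defeats every criterion based on $p_1,\ldots,p_{2m+1}$ (Corollary \ref{cor:random}).

To our knowledge, no rate of convergence was known for the hierarchy. Finite convergence was proved by Miller and Eisert \cite{ME}, in terms of the number of distinct eigenvalues of $\rho^\Gamma$, and in \cite{LM}. Chakrabarty and Majumdar \cite{CM} give a related hierarchy of lower bounds on the negativity from even moments, and leave its speed open. The closest quantitative result comes from numerical linear algebra. Needell, Swartworth and Woodruff \cite{NSW} show that, up to logarithms, $\epsilon^{-1/3}$ Krylov iterations are necessary and sufficient to detect an eigenvalue below $-\epsilon\|A\|_1$ in a symmetric matrix $A$. Our exponent has the same origin. We borrow their device of spending part of the degree of a polynomial on the largest eigenvalues, which goes back to \cite{AL,SW}. In our problem, however, the trace norm of $\rho^\Gamma$ can be as large as $d$, all negative eigenvalues count, and the examples must be partial transposes of states.

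The upper bound in (1) comes from a weighted Chebyshev polynomial of the positive spectrum of $\rho^\Gamma$, whose growth we control by potential theory. The matching example places about $m$ isolated eigenvalues near Chebyshev nodes. For (2), we let such isolated eigenvalues absorb a deformation of the rest of the spectrum. For (3), we add concentration and covering estimates.

Section \ref{sec:background} fixes the notation and settles the exact level at which the hierarchy collapses. Sections \ref{sec:upper} and \ref{sec:lower} prove the two halves of (1). Section \ref{sec:hiding} treats arbitrary moment-based criteria and proves (2), while Section \ref{sec:size} proves (3). Open questions are collected in Section \ref{sec:conclusion}, and an operator norm estimate is deferred to Appendix \ref{app:norm}.

\section{States accepted by moment-based PPT criteria}\label{sec:background}

\subsection{Definitions}

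Throughout, $d\geq2$, $m\geq1$ and $D=d^2$. The letters $c,C$ denote positive absolute constants whose values may change, and entanglement is measured with logarithms in base $2$. We write $\|\cdot\|_p$ for Schatten norms and $M_-\geq0$ for the negative part of a Hermitian matrix $M$. The negativity of a state is $\cN(\rho):=\Tr((\rho^\Gamma)_-)$. Its distillable entanglement satisfies $E_D(\rho)\leq\log(1+2\cN(\rho))$ \cite{VW}.

The matrix $B_m(M):=(\Tr M^{i+j+1})_{0\leq i,j\leq m}$ is PSD if and only if
\begin{equation}\label{eq:test}
\sum_x x\,q(x)^2\geq0\quad\text{for every real polynomial $q$ of degree at most $m$},
\end{equation}
where $x$ runs over the eigenvalues of $M$, with multiplicity. This property is preserved by multiplying $M$ by a positive number and by appending non-negative eigenvalues.

\begin{definition}
Let $\cD$ be the set of states on $\C^d\otimes\C^d$, and $\PPT$ the subset of PPT states. We denote by $\cP_m$ the set of $\rho\in\cD$ such that $B_m(\rho^\Gamma)\geq0$. We denote by $\cS_m$ the set of $\rho\in\cD$ whose moments $p_1,\ldots,p_{2m+1}$ equal those of some separable state in $\cD$.
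\end{definition}

No valid entanglement criterion that depends only on $d$ and $p_1,\ldots,p_{2m+1}$ can detect a state of $\cS_m$. This covers the criteria on these moments given in \cite{YIG,Neven,ME}. Any probability vector is the spectrum of a \emph{classical} state, meaning one that is diagonal in the product basis. Hence
\[ \PPT\subset\cS_m\subset\cP_m\subset\cD. \]

\subsection{Exact collapse of the hierarchy}

If $M$ satisfies \eqref{eq:test} and has a negative eigenvalue, then it has at least $m+1$ distinct positive eigenvalues. Otherwise we could take for $q$ the polynomial having them as roots. This gives the known equality $\cP_{D-1}=\PPT$. It cannot be improved, even if one only asks for undistillability.

\begin{proposition}\label{prop:collapse}
The set $\cP_{D-2}$ contains a distillable state.
\end{proposition}

\begin{proof}
For $0\leq a<1$, let $M_a$ act on the span of $|12\rangle,|21\rangle$ as $\frac12\left(\begin{smallmatrix}1-a&1+a\\1+a&1-a\end{smallmatrix}\right)$. On the other basis vectors, let it be diagonal with fixed distinct entries larger than $1$. Then $M_a^\Gamma\geq0$. Since $M_0$ is PSD with $D-1$ distinct positive eigenvalues, $B_{D-2}(M_0)$ is positive definite. So is $B_{D-2}(M_a)$ for small $a>0$. The state proportional to $M_a^\Gamma$ can be locally projected onto a non-PPT two-qubit state, and is therefore distillable \cite{HHH}.
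\end{proof}

\begin{remark}
The reverse inclusion is also raised in \cite{LM}. For any given $m\geq1$, all undistillable states lie in $\cP_m$ if and only if all of them are PPT. Indeed, if there is an undistillable non-PPT state, then there is one which is a Werner state \cite{HH}. Its partial transpose has only one distinct positive eigenvalue, so it fails level $1$, as noticed in \cite{Elben}.
\end{remark}

\section{Upper bound on the negativity of undetected states}\label{sec:upper}

In this section, $\rho\in\cP_m$ is not PPT. We list the positive eigenvalues of $\rho^\Gamma$ as $x_1\geq x_2\geq\cdots$, and write $\sum_a$ for a sum over its negative eigenvalues $-a$, with multiplicity.

\subsection{Removing the largest eigenvalues}

The positive part of $\rho^\Gamma$ can have trace of order $d$. We first show that its $m$ largest eigenvalues cannot.

\begin{lemma}\label{lem:deflation}
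We have $x_1+\cdots+x_m\leq1$. Moreover, for every $1\leq k\leq m$ there is a real polynomial $F_k$ of degree $2k$ such that, for all $i$ and all $a\geq0$,
\[ |F_k(x_i)|\leq1,\qquad x_iF_k(x_i)^2\leq\frac1{4k^3},\qquad F_k(-a)\geq1+\frac23k^3a. \]
\end{lemma}

\begin{proof}
Since $\Tr\rho^\Gamma=1$, condition \eqref{eq:test} reads
\begin{equation}\label{eq:test2}
\sum_x x\left(1-q(x)^2\right)\leq1.
\end{equation}
Take $q(x)=\prod_{i\leq m}(1-x/x_i)$. Every term in \eqref{eq:test2} is non-negative, and the term of $x_i$ equals $x_i$ for $i\leq m$. This proves the first claim, and shows that $x_k\leq1/k$. Now set
\[ F_k(x):=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi}\,\prod_{i\leq k}\left(1-\frac{x}{x_i}\right),\qquad\text{where } x=\frac{\sin^2\phi}{k}. \]
The fraction is a polynomial in $x$ of degree $k$, with positive roots and expansion $1-\frac23k^2(k+1)x+O(x^2)$. This gives the bound at $-a$. On $(0,1/k]$, its square is at most $\min(1,1/(4k^3x))$. The product vanishes at the eigenvalues $x\geq x_k$ and lies in $[0,1]$ on $[0,x_k]$, which gives the other two bounds.
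\end{proof}

\begin{proposition}\label{prop:crude}
Every $\rho\in\cP_m$ satisfies
\[ \left\|(\rho^\Gamma)_-\right\|_2\leq C\min\left(\frac1{m^{3/2}},\frac d{m^3}\right)\qquad\text{and}\qquad\cN(\rho)\leq C\min\left(\frac d{m^{3/2}},\frac{d^2}{m^3}\right). \]
\end{proposition}

\begin{proof}
For $m=1$ we use $\|\rho^\Gamma\|_2\leq1$. For $m\geq2$ we take $q=F_k$ with $k=\lfloor m/2\rfloor$. Then \eqref{eq:test2} gives $\frac43k^3\sum_aa^2\leq1$, and \eqref{eq:test} gives $\frac43k^3\sum_aa^2\leq D/(4k^3)$. Finally, $\cN(\rho)\leq d\|(\rho^\Gamma)_-\|_2$.
\end{proof}

\subsection{A weighted Chebyshev polynomial}

To get the sharp constant, we need a polynomial that is adapted to all the large eigenvalues at once.

\begin{lemma}\label{lem:chebyshev}
Let $n\geq1$ and $\alpha>0$. Let $E\subset(0,\infty)$ be a finite set with more than $n$ points, whose $n$ largest points have sum at most $\theta$. There is a real polynomial $P$ of degree $n$ such that $xP(x)^2\leq\alpha^2+x$ on $E$ and, for all $a>0$,
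\[ aP(-a)^2+\alpha^2-a\geq\left(\alpha\cosh g_a+\sqrt a\,\sinh g_a\right)^2,\qquad\text{where } g_a:=2n\arsinh\sqrt{\frac{na}{2\theta}}. \]
\end{lemma}

\begin{proof}
Among monic polynomials of degree $n$, choose one that minimizes $\max_E xP(x)^2/(\alpha^2+x)$, and rescale it so that this maximum is $1$. By Chebyshev's alternation theorem, the maximum is attained at $n+1$ points of $E$ where $P$ alternates in sign. The roots $z_1<\cdots<z_n$ of $P$ interlace with these points, so they are positive and $\sum_jz_j\leq\theta$. We may assume that $P(0)>0$.

The polynomial $\alpha^2+x-xP(x)^2$ is positive at $0,z_1,\ldots,z_n$ and vanishes at the alternation points. Counting multiplicities, it has two roots between any two consecutive numbers of this list, and one beyond $z_n$. These are all its $2n+1$ roots. Set $S(u):=uP(u^2)$. All roots of $S^2-\alpha^2-u^2$ are then real, and they are the endpoints of $2n+1$ intervals with disjoint interiors, whose union is the symmetric set
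\[ \Sigma:=\left\{u\in\R:S(u)^2\leq\alpha^2+u^2\right\}. \]
Let $T$ be the branch of $\sqrt{S^2-\alpha^2-u^2}$ on $\C\setminus\Sigma$ with $T\sim S$ at infinity, and let $\varphi:=S+T$. We have $\varphi\cdot(S-T)=\alpha^2+u^2$, so $\varphi$ can vanish only at $\pm i\alpha$. For $y>0$, the number $T(iy)^2$ is real and non-zero. Continuity from infinity thus gives
\begin{equation}\label{eq:imaginary}
S(iy)=iyP(-y^2),\qquad T(iy)=i\sqrt{y^2P(-y^2)^2+\alpha^2-y^2}.
\end{equation}
Hence $\varphi(i\alpha)\neq0$, and by symmetry $\varphi$ has no zero. Also, $|\varphi|$ extends continuously to $\Sigma$, where it equals $|u+i\alpha|$.

Let $\mu$ be the equilibrium measure of $\Sigma$ and $\gamma$ its capacity. Let $\mathcal G(u)=\int\log|u-t|\,d\mu(t)-\log\gamma$ be its Green function, with natural logarithms in this proof. The function $\log|\varphi|-2n\mathcal G-\log|u+i\alpha|$ is superharmonic off $\Sigma$, vanishes on $\Sigma$ and is bounded near infinity. By the minimum principle,
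\begin{equation}\label{eq:green}
\log|\varphi(u)|-2n\mathcal G(u)\geq\log|u+i\alpha|.
\end{equation}
The left-hand side is harmonic off $\Sigma$, and equality holds on $\Sigma$. It is therefore subharmonic on $\C$, and equals a constant plus $\int\log|u-t|\,d\sigma(t)$ for a probability measure $\sigma$ on $\Sigma$. At infinity, $\varphi=2S\cdot(1+O(u^{-4}))$. Comparing the terms in $u^{-2}$ yields $2n\int t^2d\mu+\int t^2d\sigma=2\sum_jz_j$. Hence
\[ \mu_2:=\int t^2d\mu(t)\leq\theta/n. \]

We next bound $\mathcal G$ from below in terms of $\mu_2$. The function $\Phi(u)=\gamma^{-1}\exp\int\log(u-t)\,d\mu(t)$ maps the upper half-plane to itself, and $|\Phi|=e^{\mathcal G}>1$ there. So $J=\Phi+1/\Phi$ also maps the upper half-plane to itself. As $J(u)\sim u/\gamma$, its Nevanlinna representation gives $\operatorname{Im}J(iy)\geq y/\gamma$. By symmetry $\Phi(iy)=ie^{\mathcal G(iy)}$, so that
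\[ \frac y\gamma\leq2\sinh\mathcal G(iy)\underset{y\to\infty}{=}\frac y\gamma+\left(\frac{\mu_2}{2\gamma}-\gamma\right)\frac1y+O(y^{-3}). \]
Letting $y\to\infty$ recovers the known inequality $\mu_2\geq2\gamma^2$ (see \cite{BLP}). Thus $\sinh\mathcal G(iy)\geq y\sqrt{n/(2\theta)}$ for all $y>0$.

Take $y=\sqrt a$. By \eqref{eq:green}, we have $|\varphi(iy)|=(\alpha+y)e^h$ for some $h\geq g_a$. By \eqref{eq:imaginary}, this means that $|T|+|S|=(\alpha+y)e^h$ at the point $iy$, where also $|T|^2-|S|^2=\alpha^2-y^2$. It follows that $|T(iy)|=\alpha\cosh h+y\sinh h$, which proves the lemma.
\end{proof}

\subsection{Application to the negativity}

\begin{theorem}\label{th:upper}
There are absolute constants $m_0,C$ such that, for all $d$, all $m\geq m_0$ and all $\rho\in\cP_m$,
\[ \cN(\rho)\leq\left(1+\frac C{\sqrt m}\right)\Psi\left(\frac{\sqrt{2m^3}}d\right). \]
\end{theorem}

\begin{proof}
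Set $k=\lceil\sqrt m\rceil$, $n=m-2k$, $\theta=x_1+\cdots+x_m$ and $\alpha^2=\theta/D$. Apply Lemma \ref{lem:chebyshev} to the set of positive eigenvalues, and take $q=PF_k$. By \eqref{eq:test},
\[ \sum_x\left(\alpha^2+x-xq(x)^2\right)\leq\alpha^2D+1=\theta+1. \]
The terms with $x\geq0$ are non-negative. For $i\leq m$ we have $x_iq(x_i)^2\leq(\alpha^2+x_i)F_k(x_i)^2\leq\alpha^2+1/(4k^3)$. These $m$ terms thus add up to at least $\theta-m/(4k^3)$. Since $F_k(-a)\geq1$, we obtain
\[ \sum_aa\left(\frac\alpha{\sqrt a}\cosh g_a+\sinh g_a\right)^2\leq1+\frac1{4\sqrt m}. \]
Now $\sqrt a=\sqrt{2\theta/n}\,\sinh(g_a/2n)$. So $\theta$ cancels, and the expression in parentheses is the value at $g=g_a$ of
\[ \frac{\sqrt{2n^3}}d\cdot\frac{\cosh g}{2n\sinh(g/2n)}+\sinh g. \]
This function increases for $g\geq2$, because $\frac1{2n}\coth\frac g{2n}\leq\frac1g+\frac1{2n}<\tanh g$ there when $n\geq2$. For $g\leq2$, we have $2n\sinh(g/2n)\leq(1+n^{-2})g$. Its minimum is therefore at least $(1-C/\sqrt m)\,\Psi(\sqrt{2m^3}/d)^{-1/2}$.
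\end{proof}

\section{Undetected states of maximal negativity}\label{sec:lower}

Our aim here is to show that Theorem \ref{th:upper} is asymptotically sharp.

\begin{theorem}\label{th:lower}
If $m\to\infty$ and $m/d^2\to0$, then
\[ \max_{\rho\in\cP_m}\cN(\rho)\sim\Psi\left(\frac{\sqrt{2m^3}}d\right). \]
\end{theorem}

The two special cases in the introduction follow, since $\Psi(\kappa)\sim1/(4\kappa)$ as $\kappa\to0$ and $\kappa^2\Psi(\kappa)\to\max_v(v/\cosh v)^2$ as $\kappa\to\infty$.

\subsection{Choice of the spectrum}

Let $\kappa=\sqrt{2m^3}/d$ and $\Psi=\Psi(\kappa)$. Let $v$ attain the maximum in \eqref{eq:Psi}. Stationarity means that
\[ t:=\frac v\kappa=\frac1v-\tanh v. \]
In particular, $v<1.2$ and $v^2\leq\kappa$. We set
\[ f:=\frac{\cosh v}t+\sinh v,\quad\theta:=1-\frac{\sinh v}f,\quad\beta:=\frac{\sinh2v}{2v},\quad\eta:=\frac v{2m},\quad a:=\frac{\theta v^2}{2m^3},\quad L:=\frac a{\sinh^2\eta}. \]
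Then $\Psi=f^{-2}\leq1/(4\kappa)$ and $1/2\leq\theta\leq1$. Using $\sinh v+t\cosh v=(\cosh v)/v$, one checks that
\begin{equation}\label{eq:parameters}
\frac\Psi a=\frac D{tf\cosh v}=\frac D{1+\beta},\qquad\frac cm\leq L\leq\frac{2\theta}m,\qquad ad\leq m^{-3/2}.
\end{equation}

\begin{lemma}\label{lem:nodes}
If $m$ exceeds an absolute constant, there are nodes $a\leq y_0<\cdots<y_m\leq L$ and weights $w_j>0$ such that $q(-a)^2\leq\sum_jw_jq(y_j)^2$ for all real $q$ of degree at most $m$, and
\[ \sum_jy_j\leq\frac{(m+3)L}2,\qquad\sum_jw_j=1+f\sinh v,\qquad\sum_j\frac{aw_j}{y_j}=\beta\cosh^2\eta+\frac aL\sum_jw_j. \]
\end{lemma}

\begin{proof}
We use polynomials of Bernstein--Szeg\H o type. For $r>0$ and $x=L\sin^2\phi$, set
\[ P_r(x):=\frac{\operatorname{Im}\left[(\cos\phi+ir\sin\phi)e^{2im\phi}\right]}{\sin\phi}=\cot\phi\,\sin(2m\phi)+r\cos(2m\phi). \]
This is a polynomial in $x$ of degree at most $m$. It satisfies
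\begin{equation}\label{eq:Pr}
P_r(x)^2\leq\frac Lx-1+r^2\quad\text{on }(0,L],\qquad P_r(-a)=\coth\eta\,\sinh v+r\cosh v.
\end{equation}
Fix $r=t\coth\eta$. The phase $2m\phi+\arctan(r\tan\phi)$ increases from $0$ to $(m+\frac12)\pi$ on $[0,\pi/2]$. Let $\phi_j$ be the point where it equals $(j+\frac12)\pi$, and let $y_j=L\sin^2\phi_j$. At $y_j$, the inequality in \eqref{eq:Pr} is an equality and $P_r$ has sign $(-1)^j$. The bound on $\sum_jy_j$ follows from $\phi_j\leq(j+1)\pi/(2m)$.

Let $\ell_0,\ldots,\ell_m$ be the Lagrange polynomials of these nodes. Since $\ell_j(-a)$ has sign $(-1)^j$, the weights $w_j:=P_r(-a)\ell_j(-a)/P_r(y_j)$ are positive. Interpolating $P_r$ shows that $\sum_j\ell_j(-a)^2/w_j=1$. By the Cauchy--Schwarz inequality, $q(-a)^2\leq\sum_jw_jq(y_j)^2$, with equality for $q=P_r$. Hence, for all $r'>0$,
\[ P_{r'}(-a)^2\leq\sum_jw_j\left(\frac L{y_j}-1+r'^2\right), \]
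with equality at $r'=r$. The values and the derivatives of both sides must agree at $r$, so
\[ \sum_jw_j=\frac{P_r(-a)\cosh v}r,\qquad\sum_jw_j\left(\frac L{y_j}-1\right)=P_r(-a)\coth\eta\,\sinh v. \]
Inserting $P_r(-a)=\coth\eta\,(\sinh v+t\cosh v)$ gives the two identities.

It remains to see that $y_0\geq a$. Define $\phi_*$ by $\sin\phi_*=\sinh\eta$, so that $\phi_*=\eta(1+O(\eta^2))$ and $2m\phi_*<\pi/2$. We need $r\tan\phi_*\tan(2m\phi_*)\leq1$. The left-hand side is $(1+O(v^2/m^2))\,t\tan v$. On $(0,1.2)$ we have $\tanh v\geq2v/3$ and $1-v^2/2\leq v\cot v\leq1$. Therefore $t\tan v=(1-v\tanh v)/(v\cot v)\leq1-v^2/6$, which suffices for large $m$.
\end{proof}

\subsection{Realization as a partial transpose}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Only the lower bound is left. Fix $0<\epsilon<1$ and let $K=\lfloor(1-\epsilon)\Psi/a\rfloor$, which tends to infinity by \eqref{eq:parameters}. Consider the list made of $K$ copies of $-a$ and, for each $j$, of $\lceil Kaw_j/y_j\rceil$ copies of $y_j$. By Lemma \ref{lem:nodes}, it satisfies \eqref{eq:test} and has at least $K$ positive entries. Its sum is at most
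\[ Ka\,f\sinh v+\sum_jy_j\leq(1-\theta)+\theta\left(1+\frac3m\right)\leq1+\frac3m. \]
Its length is at most
\[ K\left(1+\beta\cosh^2\eta\right)+\frac{\Psi+1}L+m+1\leq(1-\epsilon)D\cosh^2\eta+C(d+m), \]
which is eventually less than $D-d$.

Match each copy of $-a$ with a positive entry $y$ of the list, and set $z=(y+a)/2\in[a,L]$. Sort these numbers as $z_1\geq\cdots\geq z_K$, and assign them in this order to the pairs $\{1,2\},\{1,3\},\{2,3\},\{1,4\},\ldots$ of indices. We define a matrix $M$ as follows. If $\{i,j\}$ receives $z$, then $M$ acts on the span of $|ij\rangle,|ji\rangle$ as $\left(\begin{smallmatrix}z-a&z\\z&z-a\end{smallmatrix}\right)$, whose eigenvalues are $y$ and $-a$. The unmatched positive entries, completed by zeros, go on the diagonal at the remaining vectors $|ij\rangle$ with $i\neq j$. On the vectors $|ii\rangle$, we let $M$ be a diagonal matrix $\Delta\geq0$, to be chosen.

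The matrix $M^\Gamma$ is diagonal and non-negative on the vectors $|ij\rangle$ with $i\neq j$. On the span of the $|ii\rangle$ it equals $\Delta+Z$, where $Z$ is the adjacency matrix of the graph with edge weights $z_1,\ldots,z_K$. We need $\Delta+Z\geq0$ with $\Tr\Delta$ small. The first $k$ edges form a complete graph on some number $p\leq3\sqrt k$ of vertices, together with fewer than $p$ other edges. Their unweighted adjacency matrix $A_k$ thus becomes PSD after adding a non-negative diagonal matrix of trace at most $3p$. We have $Z=\int_0^LA_{k(u)}\,du$, where $k(u)$ is the number of $z_i$ exceeding $u$. So we can choose $\Delta$ with
\[ \Tr\Delta\leq9\int_0^L\sqrt{k(u)}\,du\leq9a\sqrt K+9\Big(L\sum_i(z_i-a)\Big)^{1/2}\leq\frac C{\sqrt m}. \]
The last step uses \eqref{eq:parameters} and the fact that $2\sum_i(z_i-a)$ is at most the sum of the list.

The state $M^\Gamma/\Tr M$ then belongs to $\cP_m$. Its negativity is $Ka/\Tr M\geq(1-\epsilon-o(1))\Psi$, and $\epsilon$ is arbitrary.
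\end{proof}

\section{Hiding entanglement from all moment-based criteria}\label{sec:hiding}

One might hope to gain by using the moments more cleverly, for instance by exploiting that multiplicities are integers. We now show that order $d^{2/3}$ moments remain necessary. Set $\cD_R:=\{\sigma\in\cD:\|\sigma^\Gamma\|_\infty\leq R/D\}$.

\subsection{Effect of a small amount of classical noise}

\begin{theorem}\label{th:hiding}
There is an absolute constant $C_1$ with the following property. Let $R\geq1$ and $C_1Rm^{3/2}/d\leq\theta\leq1/2$. Then there is a classical state $\omega$, which can be supported on any prescribed set of $5m^3$ product basis vectors, such that
\[ (1-\theta)\sigma+\theta\omega\in\cS_m\quad\text{for all }\sigma\in\cD_R. \]
\end{theorem}

\begin{proof}
Let $n=2m-1$, and let $\Xi=\{1\}\cup\{j^2+2:0\leq j\leq n\}$, a set of $2m+1$ integers. We give $\theta\omega$ the eigenvalues $b\xi$, for $\xi\in\Xi$, with multiplicities $r_\xi=\lceil m^3/\xi^2\rceil$. The scale $b$ is fixed by $\Tr\omega=1$. Then $c\theta/m^3\leq b\leq C\theta/m^3$ and $\sum_\xi r_\xi\leq5m^3$.

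We first record an interpolation estimate. Let $(\ell_\xi)$ be the Lagrange polynomials of any nodes $y_\xi$ with $|y_\xi-b\xi|\leq b/10$. We claim that
\begin{equation}\label{eq:lagrange}
|\ell_\xi(z)|\leq C/\xi^2\quad\text{for all }z\in\C\text{ with }|z|\leq b.
\end{equation}
For $\xi=1$, the bound is $\prod_i(i^2+4)/(i^2+\frac45)\leq C$. For $\xi=j^2+2$, the node $y_1$ contributes a factor at most $C/\xi$. The other nodes contribute at most the quotient of $\prod_{i\neq j}(i^2+4)\leq C\,n!^2/\xi$ by
\[ \prod_{i\neq j}\left(|j^2-i^2|-\frac15\right)\geq\prod_{i\neq j}|j^2-i^2|\prod_{i\neq j}\left(1-\frac1{5(i-j)^2}\right)\geq c\,(n-j)!\,(n+j)!\geq c\,n!^2. \]
This proves \eqref{eq:lagrange}.

Let $h=R/D$. If $C_1$ is large, then $h\leq b/20$ and $5m^3h\leq1/2$. By Weyl's inequality, the spectrum of $(1-\theta)\sigma^\Gamma+\theta\omega$ consists of a cluster of $r_\xi$ eigenvalues within $h$ of each $b\xi$, and of further eigenvalues $\beta_i\in[-h,h]$. The latter have sum at least $1-\theta-5m^3h\geq0$, so their mean $\bar\beta$ is non-negative.

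We deform this spectrum over times $0\leq t\leq1$. The small eigenvalues move as $\beta_i(t)=(1-t)\beta_i+t\bar\beta$, and cluster $\xi$ is translated by $s_\xi(t)$, with $s_\xi(0)=0$. The first $2m+1$ power sums stay constant provided that, for all $q$ of degree at most $2m$,
\[ \sum_\xi\dot s_\xi\sum_{y\text{ in cluster }\xi}q(y)=-\sum_iq(\beta_i(t))\,\dot\beta_i. \]
This is a square linear system for the $\dot s_\xi$. Suppose that $|s_\xi|\leq b/20$ for all $\xi$. By multilinearity, the determinant of the system is a sum of Vandermonde determinants, one for each choice of one point per cluster. They all have the same sign. By Cramer's rule, $r_\xi\dot s_\xi$ is then a weighted average over these choices of $-\sum_i\ell_\xi(\beta_i(t))\dot\beta_i$.

Since $\sum_i\dot\beta_i=0$, we may subtract $\ell_\xi(0)$ in this sum. By \eqref{eq:lagrange} and Cauchy's estimate, $|\ell_\xi(\beta_i(t))-\ell_\xi(0)|\leq Ch/(b\xi^2)$. As $|\dot\beta_i|\leq2h$, we get
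\[ \frac{|\dot s_\xi|}b\leq\frac{CDh^2}{b^2\xi^2r_\xi}\leq\frac{CR^2m^3}{\theta^2D}\leq\frac C{C_1^2}<\frac1{20}. \]
The solution therefore exists up to time $1$. At that time all $D$ eigenvalues are non-negative. The classical state with this spectrum is separable and has the required moments.
\end{proof}

\subsection{Consequence for distillable entanglement}

\begin{theorem}\label{th:distill}
There are absolute constants $x_0,C$ such that, whenever $x:=d/m^{3/2}\geq x_0$,
\[ \log x-\log\log x-C\leq\max_{\rho\in\cS_m}E_D(\rho)\leq\max_{\rho\in\cP_m}E_D(\rho)\leq\log x+C. \]
Here the maxima are understood as suprema. Moreover, the largest negativities in $\cS_m$ and in $\cP_m$ both lie between $x/C$ and $Cx$.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition \ref{prop:crude}. For the lower bounds, take $\theta\leq1/2$ and $p=\lfloor c\theta x\rfloor$, with $c$ small. Choose $n=\lfloor d/(2p)\rfloor$ mutually orthogonal coordinate subspaces $V_1,\ldots,V_n\subset\C^d$ of dimension $p$. Let $\sigma$ be the uniform mixture of $n^2$ maximally entangled states, one on each $V_i\otimes V_j$. Then $\|\sigma^\Gamma\|_\infty=1/(n^2p)\leq16p/D$.

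Apply Theorem \ref{th:hiding} with $R=16p$. We place $\omega$ on basis vectors whose first factor is orthogonal to all the $V_i$, of which there are at least $D/2$. The resulting state lies in $\cS_m$ and has negativity $(1-\theta)(p-1)/2$. Local projective measurements turn it, with probability $1-\theta$, into a known maximally entangled state of Schmidt rank $p$. Hence $E_D\geq(1-\theta)\log p$. We take $\theta=1/\log x$ for the first claim and $\theta=1/2$ for the second.
\end{proof}

\subsection{Consequence for random induced states}

We use the following result of Aubrun \cite{Aubrun}. Let $\rho$ be a random state on $\C^d\otimes\C^d$ induced by an environment of dimension $s\sim\lambda d^2$. The empirical spectral distribution of $D\rho^\Gamma$ converges in probability to the semicircle law of mean $1$ and variance $1/\lambda$, and its extreme eigenvalues converge to $1\pm2/\sqrt\lambda$. In particular, $\cN(\rho)$ converges to a constant $\nu_\lambda$, which is positive for $\lambda<4$.

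\begin{corollary}\label{cor:random}
Fix $0<\lambda<4$ and let $\rho$ be as above. There are $C_\lambda,\theta_\lambda>0$ such that the following hold with probability tending to $1$.
\begin{itemize}
\item[(1)] If $m=o(d^{2/3})$ and $\theta=C_\lambda m^{3/2}/d$, then $(1-\theta)\rho+\theta\omega$ belongs to $\cS_m$ and has negativity at least $\nu_\lambda/2$. Here $\omega$ is a classical state that does not depend on $\rho$.
\item[(2)] If $m\geq C_\lambda d^{2/3}$, then $(1-\theta)\rho+\theta\omega\notin\cP_m$ for all $0\leq\theta\leq\theta_\lambda$ and all separable $\omega$.
\end{itemize}
\end{corollary}

\begin{proof}
For separable $\omega$, the mixture has negativity at least $(1-\theta)\cN(\rho)-\theta$. Now apply Theorem \ref{th:hiding} with $R=2+2/\sqrt\lambda$ for (1), and Proposition \ref{prop:crude} for (2).
\end{proof}

\section{Size of the set of undetected states}\label{sec:size}

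The volume radius $\vrad(\cK)$ of a compact set $\cK\subset\cD$ is the radius of a Hilbert--Schmidt ball of dimension $D^2-1$ with the same volume. Up to a normalization that does not depend on $\cK$, its mean width is $w(\cK):=\E\sup_{\rho\in\cK}\Tr(G\rho)$. Here $G$ is a traceless GUE matrix of size $D$, scaled so that $\E\|G\|_\infty\to2$. Both parameters are known to have the same order of magnitude for $\PPT$ as for $\cD$ \cite{AS06}.

\begin{theorem}\label{th:size}
Let $\size$ stand for either $\vrad$ or $w$, and let $m=m(d)$. As $d\to\infty$,
\begin{itemize}
\item[(1)] if $m/d^{2/3}\to0$, then $\size(\cS_m)\sim\size(\cP_m)\sim\size(\cD)$;
\item[(2)] if $m/d^{2/3}\to\infty$, then $\size(\cS_m)\sim\size(\cP_m)\sim\size(\PPT)$.
\end{itemize}
The two regimes are distinct, in that $\limsup\size(\PPT)/\size(\cD)<1$.
\end{theorem}

\subsection{Lipschitz images of Gaussian vectors}

We write $\tau=\Tr/D$ and $\|X\|_\tau=\tau(XX^*)^{1/2}$. Call a random Hermitian $D\times D$ matrix $X$ \emph{$\Lambda$-regular} if its law is invariant under conjugation by local unitaries, and if it is a $(\Lambda/d)$-Lipschitz function, for $\|\cdot\|_2$, of a standard Gaussian vector. For instance, $G$ is $1$-regular. If $X$ is $\Lambda$-regular, so are $X^\Gamma$ and $\phi(X)$ for every $1$-Lipschitz $\phi:\R\to\R$. By invariance, $\E X$ is a multiple of $I$. Gaussian concentration and a $\frac14$-net of the unit sphere of $\C^D$ give
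\begin{equation}\label{eq:net}
\E\|X-\E X\|_\infty\leq C\Lambda.
\end{equation}
We will need the following refinement, proved in Appendix \ref{app:norm}. It says that a few negative eigenvalues can be removed at a small cost in operator norm after partial transposition.

\begin{lemma}\label{lem:norm}
Fix $\Lambda>0$ and $0<\delta\leq1$. Let $X$ be $\Lambda$-regular, with $\E\|X_-\|_\tau^2\leq\epsilon^2$. There is a Hermitian random matrix $Y$ such that $\|Y\|_\tau\leq\|X_-\|_\tau$, $X-Y\geq-\delta I$ and
\[ \E\|Y^\Gamma\|_\infty\leq C(1+\Lambda)\epsilon/\delta+o(1), \]
where the term $o(1)$, as $d\to\infty$, depends only on $\Lambda$ and $\delta$.
\end{lemma}

\subsection{Levels below $d^{2/3}$}

\begin{proof}[Proof of Theorem \ref{th:size}(1)]
For fixed $R$, Theorem \ref{th:hiding} shows that $\cS_m$ contains a translate of $(1-o(1))\cD_R$. It is thus enough to compare $\cD_R$ with $\cD$.

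The uniform measure on $\cD$ is the induced measure with $s=D$. By Aubrun's theorem, $\cD_4$ has relative volume tending to $1$, which settles the volume radius.

For the mean width, fix a small $\delta>0$, and set $A=(G-2+\delta)_+$ and $\sigma=A/\Tr A$. Then $\Tr(G\sigma)\geq2-\delta$, and $\tau(A)$ converges to a positive constant. By \eqref{eq:net}, $\E\|A^\Gamma\|_\infty\leq C$. So there is $R=R(\delta)$ such that $\sigma\in\cD_R$ with probability at least $1-\delta$, for large $d$. Since $I/D\in\cD_R$, we get $w(\cD_R)\geq(1-\delta)(2-\delta)$, while $w(\cD)\to2$.
\end{proof}

\subsection{Levels above $d^{2/3}$}

\begin{proof}[Proof of Theorem \ref{th:size}(2)]
We use the coordinate $X=D\rho-I$ in the space of traceless Hermitian matrices, with unit ball $\cB$ for $\|\cdot\|_\tau$. Set
\[ \cK_\epsilon:=\left\{X:I+X\geq0,\ \|(I+X^\Gamma)_-\|_\tau\leq\epsilon\right\}. \]
This is a convex body invariant under local unitaries, and $\cK_0$ corresponds to $\PPT$. By Proposition \ref{prop:crude}, $\cP_m$ corresponds to a subset of $\cK_\epsilon$ with $\epsilon=CD/m^3\to0$. We must compare $\cK_\epsilon$ with $\cK_0$.

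Fix $\Lambda$ and $\delta$. We claim that every $\Lambda$-regular $X$ with values in $\cK_\epsilon$ satisfies, with probability tending to $1$,
\begin{equation}\label{eq:rounding}
X\in(1+2\delta)\cK_0+\epsilon\cB.
\end{equation}
Indeed, apply Lemma \ref{lem:norm} to $I+X^\Gamma$, and set $X'=X-Y^\Gamma+\tau(Y)I$. Then $X'$ is traceless and $\|X-X'\|_\tau\leq\epsilon$. Moreover, $I+X'^\Gamma\geq-(\delta+\epsilon)I$ and $I+X'\geq-(\|Y^\Gamma\|_\infty+\epsilon)I$. Since $\E\|Y^\Gamma\|_\infty\to0$, the claim follows.

\emph{Mean width.} Let $h_\epsilon(A)=\sup_{X'\in\cK_\epsilon}\tau(AX')$. Fix $0<\eta<1$, and let $X$ be the point of $\cK_\epsilon$ nearest to $G/\eta$. It is $(1/\eta)$-regular. As $G-\eta X$ is an outer normal at $X$, we have $0\leq h_\epsilon(G-\eta X)=\tau(GX)-\eta\|X\|_\tau^2$. This gives
\[ h_\epsilon(G)\leq\tau(GX)+h_\epsilon(\eta X)\qquad\text{and}\qquad\eta\|X\|_\tau^2\leq\tau(GX)\leq\|G\|_\infty. \]
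By \eqref{eq:rounding}, $\E\tau(GX)\leq(1+2\delta)\E h_0(G)+o(1)$. Next, $-\eta X$ is $1$-regular and $\E\|\eta X\|_\tau^2\leq C\eta$. Lemma \ref{lem:norm}, used with $\eta^{1/4}$ in place of $\delta$, yields $\eta X\leq\eta^{1/4}I-Y$ with $\E\|Y^\Gamma\|_\infty\leq C\eta^{1/4}+o(1)$. For every $X'\in\cK_\epsilon$,
\[ \tau(\eta XX')=\tau\left(\eta X(I+X')\right)\leq\eta^{1/4}-\tau\left(Y^\Gamma(I+X'^\Gamma)\right)\leq\eta^{1/4}+(1+2\epsilon)\|Y^\Gamma\|_\infty. \]
Altogether, $\E h_\epsilon(G)\leq(1+2\delta)\E h_0(G)+C\eta^{1/4}+o(1)$. Finally, $\cK_0$ contains
\[ \mathcal O:=\left\{X:\|X\|_\infty\leq1,\ \|X^\Gamma\|_\infty\leq1\right\}, \]
and $G^\Gamma$ has the same law as $G$, so that $\E h_0(G)\geq c$. We conclude by letting $\delta,\eta\to0$.

\emph{Volume.} Note that $DG$ is a standard Gaussian vector for $\|\cdot\|_\tau$. Sudakov's inequality and its dual (see \cite{AS17}) therefore give the following covering estimates. The body $\cK_\epsilon$ is covered by $\exp(CD^2/R^2)$ translates of $R\cB$, and $\epsilon\cB$ is covered by $\exp(CD^2\epsilon^2/\delta^2)$ translates of $\delta\mathcal O$.

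The function $z\mapsto\vol(\cK_\epsilon\cap(z+R\cB))$ is log-concave and invariant under local unitaries. The average of every orbit is $0$, so this function is maximal at $0$. Taking $R=\eta^{-1/4}$, the first covering estimate gives
\[ \vol(\cK_\epsilon)\leq e^{C\sqrt\eta D^2}\vol(\cK_\epsilon\cap R\cB)\leq e^{C'\sqrt\eta D^2}\int_{\cK_\epsilon}e^{-\eta D^2\|X\|_\tau^2}\,dX. \]
By Caffarelli's theorem \cite{Caf}, a Gaussian measure conditioned on a convex body is a $1$-Lipschitz image of that Gaussian measure. So the probability measure on $\cK_\epsilon$ proportional to the integrand is the law of a $(2\eta)^{-1/2}$-regular matrix. By \eqref{eq:rounding} and the second covering estimate, the integral is eventually at most
\[ 2\vol\left((1+2\delta)\cK_0+\epsilon\cB\right)\leq e^{o(D^2)}(1+3\delta)^{D^2}\vol(\cK_0). \]
We take roots of order $D^2-1$ and let $\delta,\eta\to0$.
\end{proof}

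\subsection{Comparison of the two regimes}

Crude estimates are enough for the last assertion of Theorem \ref{th:size}.

\begin{proof}[End of the proof of Theorem \ref{th:size}]
Let $\Pi$ project onto the top $\lfloor D/100\rfloor$ eigenvectors of $G$. It is distributed as the support projection of an induced state $\sigma$ with $\lambda=1/100$. With high probability, $\|D\sigma^\Gamma\|_\infty\leq22$ by Aubrun's theorem, and $D\sigma\geq80\,\Pi$ by the Bai--Yin theorem. Then $\Tr(\Pi\rho)\leq22/80$ for all PPT states $\rho$. The eigenvalues of $G$ outside the range of $\Pi$ are at most $2-c$ with high probability, so $\limsup w(\PPT)<2$.

For the volume, let $Z$ be a $D\times D$ complex Gaussian matrix with $\E\|Z\|_\tau^2=1$, so that $ZZ^*/\Tr(ZZ^*)$ is uniform on $\cD$. Let $\tilde Z$ be the matrix of operator norm at most $3$ nearest to $Z$, which equals $Z$ with high probability. The matrix $W=((\tilde Z\tilde Z^*)^\Gamma)_-$ is $C$-regular. By \eqref{eq:net} and Aubrun's theorem, with probability at least $1/2$,
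\[ \|Z\|_\infty\leq3,\qquad\|W^\Gamma\|_\infty\leq C,\qquad\tau(W^\Gamma ZZ^*)=-\|W\|_\tau^2\leq-c. \]
If $\|Z'-Z\|_\tau\leq c'$ for such a $Z$, with $c'$ small, then $\tau(W^\Gamma Z'Z'^*)<0$ and $Z'Z'^*$ is not PPT. By Gaussian concentration, these $Z'$ form a set of measure at least $1-e^{-c''D^2}$. Hence $\limsup\vrad(\PPT)/\vrad(\cD)<1$.
\end{proof}

\section{Summary and perspectives}\label{sec:conclusion}

Three levels govern the hierarchy of moment-based PPT criteria. A bounded level detects random induced states with $\lambda<4$ \cite{LM}. Order $d^{2/3}$ is the level needed to detect them in the presence of worst-case separable noise, and it is where the hierarchy starts to detect every state of given negativity. It is also where the size of the accepted set drops to that of the PPT set. Exact equality with the PPT criterion, and even the exclusion of all distillable states, only occur at level $d^2-1$.

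We have not determined the size of $\cP_m$ when $m/d^{2/3}$ has a finite positive limit. Nor do we know the exact asymptotics of the largest negativity in $\cS_m$, for which Theorem \ref{th:distill} gives only the order of magnitude, and only for $m\leq cd^{2/3}$.

Our lower bounds concern criteria that see nothing but the moments of $\rho^\Gamma$. The noise in Theorem \ref{th:hiding} lives on few product vectors, and could be removed by a local filter if its location were known. It would be interesting to find the rate of convergence when local filtering is allowed before the moments are measured.

\appendix

\section{Operator norm of a partially transposed truncation}\label{app:norm}

We prove Lemma \ref{lem:norm}. Fix a $C^1$ function $\chi$ with $\chi=0$ on $[-\delta/2,\infty)$, $0\leq\chi'\leq1$, and $\chi'=1$ on $(-\infty,-\delta]$. Set $Y=\chi(X)$. Since $|\chi(x)|\leq x_-$ and $x-\chi(x)\geq-\delta$, the first two properties hold. Also, $\E Y$ is a multiple of $I$ of norm at most $\epsilon$. It remains to bound $\bar Y^\Gamma$, where $\bar Y=Y-\E Y$.

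Let $\mathcal M$ be a $\frac14$-net of the unit sphere of $\C^D$ with at most $9^{2D}$ points, so that $\|\bar Y^\Gamma\|_\infty\leq2\max_{u\in\mathcal M}|\langle u,\bar Y^\Gamma u\rangle|$. For $u\in\mathcal M$, let $u'$ be obtained by keeping the $\lceil\sqrt d\rceil$ largest terms of the Schmidt decomposition of $u$. Then
\[ \langle u,\bar Y^\Gamma u\rangle=\langle u',\bar Y^\Gamma u'\rangle+\Tr(H_u\bar Y),\qquad H_u:=(uu^*-u'u'^*)^\Gamma. \]

The vectors of norm at most $1$ and Schmidt rank at most $\lceil\sqrt d\rceil$ have a $(1/d)$-net with $\exp(Cd^{3/2}\log d)$ points. By Gaussian concentration and \eqref{eq:net},
\[ \E\max_u|\langle u',\bar Y^\Gamma u'\rangle|\leq C\Lambda d^{-1/4}\sqrt{\log d}=o(1). \]

We turn to the second term. The operator norm of $(u_1u_2^*)^\Gamma$ is the product of the largest Schmidt coefficients of $u_1$ and $u_2$. Those of $u-u'$ are at most $d^{-1/4}$. So $H=H_u$ satisfies $\|H\|_\infty\leq2d^{-1/4}$ and $\|H\|_2\leq2$.

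Let $\psi(x)=\min(1,2x_-/\delta)$ and $\zeta=\|\psi(X)H\|_2$. The square of the divided difference of $\chi$ at $(x,y)$ is at most $\psi(x)^2+\psi(y)^2$. In an eigenbasis of $X$, the derivative of the matrix function $\chi$ multiplies entries by these divided differences. So the gradient of $\Tr(H\bar Y)$ in the underlying Gaussian vector has norm at most $\sqrt2\Lambda\zeta/d$. Since $\E\psi(X)^2$ is a multiple of $I$, we have $\E\zeta\leq\gamma:=4\epsilon/\delta$. Moreover, $\zeta$ is an $(\ell/d)$-Lipschitz function of the Gaussian vector, with $\ell:=4\Lambda d^{-1/4}/\delta$.

The Maurey--Pisier inequality \cite{Pisier} states that $\E e^{F-\E F}\leq\E e^{\pi^2|\nabla F|^2/8}$ for Lipschitz functions $F$ of a standard Gaussian vector. Together with Gaussian concentration for $\zeta$, it gives
\[ \E\exp\left(\pm sD\Tr(H\bar Y)\right)\leq\E\exp\left(3s^2\Lambda^2D\zeta^2\right)\leq2\exp\left(6s^2\Lambda^2D\gamma^2\right) \]
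whenever $0<s\leq c/(\Lambda\ell)$. Taking $s=c/(\Lambda(\gamma+\ell))$ and summing over $\mathcal M$, we obtain
\[ \E\max_u|\Tr(H_u\bar Y)|\leq\frac Cs+6s\Lambda^2\gamma^2\leq C\Lambda(\gamma+\ell)=C'\Lambda\epsilon/\delta+o(1). \]
This completes the proof. \qed

\end{document}
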